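# The Cone of Flow Matrices: A Direct Proof that Membership is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flow matrix of a directed acyclic graph is a nonnegative combination of matrices $\mathbf 1_P\mathbf 1_P^T$, where $P$ ranges over the paths from the source to the sink. Sagnol, Blanco and Sauvage proved that recognizing flow matrices is NP-complete when the graph is part of the input. Their proof uses the dual cone, weak membership oracles, and a description of the linear span of the flow matrices. We replace it by a single reduction from 3-coloring. The matrix is given by a closed formula, and each direction of the reduction takes one paragraph. A variant of the same matrix shows that the problem is strongly NP-complete, even on series-parallel graphs.

**Keywords** Flows in graphs, Membership problem, Graph coloring, Completely positive matrices

## 1 Introduction

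We write $\mathcal S_n$ for the space of real symmetric $n\times n$ matrices, $\operatorname{diag}X$ for the vector of diagonal entries of $X$, and $\mathbf 1_S$ for the incidence vector of a set $S$. A matrix is *completely positive* if it is a finite sum of matrices $\boldsymbol x\boldsymbol x^T$ with $\boldsymbol x\ge\mathbf 0$.

Consider a directed acyclic graph (DAG) $G$ with $n$ arcs, a source $s$ and a sink $t$. As in [SBS17], parallel arcs are allowed, and $G$ is assumed to be *proper*: no arc enters $s$, no arc leaves $t$, and every vertex lies on an $(s,t)$-path. A *path* will always be an $(s,t)$-path, viewed as a set of arcs, and $\mathcal P$ is the set of paths. The *cone of flow matrices* of $G$ is

$$\mathcal K=\Big\{\sum_{P\in\mathcal P}f_P\,\mathbf 1_P\mathbf 1_P^T\ :\ f_P\ge0\Big\}\subseteq\mathcal S_n .$$

Thus the entry $(i,j)$ of a flow matrix is the total weight of the paths that contain both $i$ and $j$. Sagnol, Blanco and Sauvage introduced this cone and proved that its membership problem is NP-complete [SBS17, Theorem 3.5]. This paper gives a short and elementary proof of their theorem.

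**Related work** The proof in [SBS17] starts from the hardness of the quadratic shortest path problem, and deduces that weak membership in the dual cone is NP-hard. It returns to $\mathcal K$ through a duality theorem of Friedland and Lim [FL16], which rests on the ellipsoid method. Since $\mathcal K$ is not full-dimensional in general, that theorem must be extended, and the span of $\mathcal K$ must be determined, which is done by a decomposition algorithm. The report also mentions a longer, direct proof, but does not present it.

A second route goes through the correlation polytope $\operatorname{conv}\{\boldsymbol x\boldsymbol x^T:\boldsymbol x\in\{0,1\}^r\}$. For a chain of $r$ pairs of parallel arcs, the flow matrices of total weight one form an affine copy of this polytope (compare [SBS17, Section 7]). So the theorem can be deduced from Pitowsky's theorem that membership in the correlation polytope is NP-complete [Pit91], but all the work then lies in that result. Recently, Caprara et al. [CFG+26] gave two many-one reductions for the corresponding cone. One starts from Pitowsky's theorem and the other from fractional clique cover. Both therefore begin with a hard problem about nonnegative combinations of exponentially many generators. We use none of these results.

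Our starting point is a known encoding of 3-coloring, in which each edge carries the six ordered pairs of distinct colors. It goes back to the work of Honeyman, Ladner and Yannakakis on databases [HLY80]. Liu [Liu06, Section 1] describes the version for probability distributions: the uniform distributions on these pairs are the marginals of one joint distribution exactly when the graph is 3-colorable. That encoding prescribes data for single edges only. A flow matrix must prescribe an entry for *every* pair of arcs, and these entries would normally depend on the unknown coloring.

**Organization and contribution** We remove this dependence by sending one unit of flow for *every* coloring, proper or not. One extra arc marks the six colorings obtained from a proper coloring by permuting its colors. The resulting matrix does not depend on which proper coloring was used, so it can be written down without knowing one. This step is our contribution.

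Section 2 records two elementary counts, and Section 3 proves the theorem. The only hardness result used is the NP-completeness of 3-coloring, and the reduction is many-one, whereas that of [SBS17] uses an oracle. Section 4 is not needed for the theorem. It shows that the entries can be made polynomially bounded, and that the same construction reproves the hardness results for the correlation polytope and the completely positive cone.

## 2 The 3-coloring problem

Let $H=(U,F)$ be a simple undirected graph with $p$ vertices. A *coloring* is any map $c:U\to\mathbb Z_3$. It is *proper* if it is injective on every edge. Deciding whether $H$ has a proper coloring, that is, whether $H$ is 3-colorable, is NP-complete [GJS76]. We may assume that $F\neq\emptyset$ and that $H$ has no isolated vertex.

A *local coloring* is a map $i:e\to\mathbb Z_3$ whose domain is an edge $e\in F$. Each edge has nine local colorings. For local colorings $i$ and $j$ with domains $e$ and $e'$, possibly equal, set

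$$
M_{ij}=\begin{cases}3^{\,p-|e\cup e'|}&\text{if $i$ and $j$ agree on } e\cap e',\\ 0&\text{otherwise,}\end{cases}
\qquad
y_i=\begin{cases}1&\text{if $i$ is injective,}\\ 0&\text{otherwise.}\end{cases}
\tag{1}
$$

These numbers count colorings:

**(P1)** Exactly $M_{ij}$ of the $3^p$ colorings extend both $i$ and $j$.

**(P2)** If $\chi$ is a proper coloring, then the six colorings $\pi\circ\chi$, where $\pi$ is a permutation of $\mathbb Z_3$, are distinct, and exactly $y_i$ of them extend $i$.

Property (P1) holds because the vertices outside $e\cup e'$ can be colored freely. Property (P2) holds because the six permutations send a given ordered pair of distinct colors to each of the six such pairs exactly once.

## 3 The membership problem

The problem under consideration is

$$\mathrm{MEM}(\mathcal K):\quad\textit{given a proper DAG $G$ and a rational matrix $X\in\mathcal S_n$, decide whether $X\in\mathcal K$.}$$

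We build an instance from $H$. The graph $G_H$ has vertices $s=0,1,\dots,|F|+1=t$. Two parallel arcs $a$ and $b$ go from $0$ to $1$. For $k=1,\dots,|F|$, nine parallel arcs go from $k$ to $k+1$, and we identify them with the local colorings of the $k$th edge of $H$. This is a proper DAG. A path consists of either $a$ or $b$, followed by an arbitrary local coloring of each edge.

List $a$ and $b$ first, put $\boldsymbol d=\operatorname{diag}M$, and define

$$
X=\begin{pmatrix}
6&0&\boldsymbol y^T\\
0&3^p-6&(\boldsymbol d-\boldsymbol y)^T\\
\boldsymbol y&\boldsymbol d-\boldsymbol y&M
\end{pmatrix}.
\tag{2}
$$

**Proposition 3.1.** *The matrix $X$ is a flow matrix of $G_H$ if and only if $H$ is 3-colorable.*

*Proof.* Suppose that $X=\sum_Pf_P\mathbf 1_P\mathbf 1_P^T$ with all $f_P\ge0$. Since $X_{aa}>0$, some path $P$ through $a$ has $f_P>0$. Hence

$$a\in P\quad\text{and}\quad X_{ij}>0\ \text{ for all } i,j\in P. \tag{3}$$

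The path $P$ contains one local coloring of each edge. Any two of them agree on their common vertices, because $M_{ij}=X_{ij}>0$. Each of them is injective, because $y_i=X_{ai}>0$. Together they form a proper coloring of $H$.

Conversely, let $\chi$ be a proper coloring. To each of the $3^p$ colorings $c$ we associate a path $P_c$. It starts with $a$ if $c$ is one of the six colorings $\pi\circ\chi$, and with $b$ otherwise. It continues with the restrictions of $c$ to the edges of $H$. Six of these paths contain $a$, the other $3^p-6$ contain $b$, and none contains both. For local colorings $i$ and $j$, exactly $M_{ij}$ of the paths contain both $i$ and $j$, by (P1). Among the $d_i$ paths that contain $i$, exactly $y_i$ contain $a$, by (P2), and the other $d_i-y_i$ contain $b$. These counts are the entries of (2), so $X=\sum_c\mathbf 1_{P_c}\mathbf 1_{P_c}^T$. $\square$

This gives the theorem of Sagnol, Blanco and Sauvage.

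**Theorem 3.2.** $\mathrm{MEM}(\mathcal K)$ *is NP-complete under polynomial-time many-one reductions.*

*Proof.* The graph $G_H$ has $9|F|+2$ arcs, and the entries of $X$ are integers with $\mathcal O(p)$ bits. Formulas (1) and (2) compute them in polynomial time, so Proposition 3.1 proves NP-hardness.

Membership in NP is the usual consequence of Carathéodory's theorem. Every $X\in\mathcal K$ is a nonnegative combination of linearly independent matrices $\mathbf 1_{P_k}\mathbf 1_{P_k}^T$, hence of at most $n(n+1)/2$ of them. The list of the paths $P_k$ is a certificate. Indeed, Gaussian elimination checks in polynomial time that the system $X=\sum_kf_k\mathbf 1_{P_k}\mathbf 1_{P_k}^T$ has a unique solution, and that this solution is nonnegative. $\square$

## 4 Small entries and completely positive matrices

The entries of (2) are exponentially large because we used all colorings. However, (P1) involves at most four vertices at a time, so a 4-wise independent family of colorings does the same job. Let $q$ be the smallest power of $3$ with $q\ge p$, so that $3\le q<3p$. The following lemma is the standard polynomial construction of such a family [Jof74]. Its proof is recalled in the appendix.

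**Lemma 4.1.** *There is a list of $q^4$ colorings $c_0,\dots,c_{q^4-1}$, with repetitions allowed and $c_0=0$, that has the following property. For each $S\subseteq U$ with $|S|\le4$, every map $S\to\mathbb Z_3$ is extended by exactly $q^4\,3^{-|S|}$ members of the list.*

Put $N=6q^4$, $\tilde M=3^{-p}NM$, $\tilde{\boldsymbol d}=\operatorname{diag}\tilde M$, and

$$
\tilde X=\begin{pmatrix}
6&0&\boldsymbol y^T\\
0&N-6&(\tilde{\boldsymbol d}-\boldsymbol y)^T\\
\boldsymbol y&\tilde{\boldsymbol d}-\boldsymbol y&\tilde M
\end{pmatrix}.
$$

The entries of $\tilde M$ lie in $\{0,N/81,N/27,N/9\}$, and $\tilde d_i=N/9$. So the entries of $\tilde X$ are integers between $0$ and $N<486\,p^4$.

**Proposition 4.2.** *The following statements are equivalent:*

*(i) $H$ is 3-colorable;*

*(ii) $\tilde X$ is a sum of $N$ matrices $\mathbf 1_P\mathbf 1_P^T$, for paths $P$ of $G_H$ that need not be distinct;*

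*(iii) $\tilde X$ is a flow matrix of $G_H$;*

*(iv) $\tilde X$ is completely positive.*

*Proof.* For (i) $\Rightarrow$ (ii), let $\chi$ be a proper coloring. For each of the $N$ pairs $(\pi,k)$, take the path that starts with $a$ if $k=0$ and with $b$ otherwise, and continues with the restrictions of $\pi\circ\chi+c_k$. Adding a fixed coloring to the list preserves the counts in Lemma 4.1. Hence exactly $\tilde M_{ij}$ of the $N$ paths contain two given local colorings $i$ and $j$. The six paths through $a$ are the same as in Proposition 3.1, and the rows of $a$ and $b$ follow from (P2) as before.

The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are immediate.

For (iv) $\Rightarrow$ (i), call the set of arcs between two consecutive vertices of $G_H$ a *bundle*. Every bundle $B$ satisfies

$$\tilde X\mathbf 1_B=\operatorname{diag}\tilde X. \tag{4}$$

For $B=\{a,b\}$, this is read off from the definition. For the other bundles, it follows from

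$$\sum_{j\in B}y_j=6,\qquad\sum_{j\in B}\tilde d_j=N,\qquad\sum_{j\in B}\tilde M_{ij}=\tilde M_{ii}.$$

The last equality holds by (P1), since each coloring extends exactly one $j\in B$.

Now write $\tilde X=\sum_k\boldsymbol x_k\boldsymbol x_k^T$ with $\boldsymbol x_k\ge\mathbf 0$. For two bundles $B$ and $B'$, let $\boldsymbol z=\mathbf 1_B-\mathbf 1_{B'}$. By (4),

$$\sum_k(\boldsymbol z^T\boldsymbol x_k)^2=\boldsymbol z^T\tilde X\boldsymbol z=0,$$

so each $\boldsymbol x_k$ has the same sum on all bundles. (This sum-of-squares step is standard; compare [Bur09].) Since $\tilde X_{aa}>0$, some $\boldsymbol x_k$ is positive on $a$. It is then positive on some arc of every bundle, so its support contains a path $P$ through $a$. The matrix $\tilde X$ is positive on $P\times P$. As $\tilde M$ and $M$ have the same zero entries, the argument following (3) gives a proper coloring. $\square$

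**Theorem 4.3.** $\mathrm{MEM}(\mathcal K)$ *is strongly NP-complete, even for series-parallel DAGs without parallel arcs.*

*Proof.* The instance $(G_H,\tilde X)$ has polynomially bounded integer entries, and Proposition 4.2 shows that it is a yes-instance exactly when $H$ is 3-colorable. Subdivide each arc of $G_H$ once. The new graph is series-parallel and has no parallel arcs. The incidence vectors of its paths are the vectors $D\mathbf 1_P$, where $D=\binom{I}{I}$ duplicates each coordinate. Since $D$ has a left inverse, $D\tilde XD^T$ is a flow matrix of the new graph if and only if $\tilde X$ is a flow matrix of $G_H$. The two matrices have the same set of entries. Membership in NP was shown in Theorem 3.2. $\square$

Proposition 4.2 also recovers three known results, each in the strong sense and by a many-one reduction. The equivalence of (i) and (iv) shows that testing complete positivity is NP-hard, a theorem of Dickinson and Gijben [DG14]. Moreover, the statements "$\tilde X/N$ lies in the correlation polytope" and "$\tilde X$ lies in the cone generated by that polytope" both follow from (ii), and both imply (iv). So these two membership problems are NP-hard as well; see [Pit91, CFG+26].

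## 5 Perspectives

The reduction relies on two features of 3-coloring. By symmetry, the local statistics of a solution are known in advance. Once properness is ignored, the colorings that extend a partial coloring are easy to count. The same method may apply to other membership problems in which all second moments must be prescribed.

The description of the span of $\mathcal K$, the signed decomposition algorithm and the weak membership results of [SBS17] are not reproved here. They keep their independent interest, but the NP-completeness theorem does not need them.

## A Proof of Lemma 4.1

*Proof.* Identify $U$ with a subset of the field $\mathbb F_q$. This field is a vector space over $\mathbb Z_3$, so there is a surjective additive map $\tau:\mathbb F_q\to\mathbb Z_3$. For each of the $q^4$ polynomials $g$ over $\mathbb F_q$ of degree at most $3$, put the coloring $u\mapsto\tau(g(u))$ in the list, starting with $g=0$.

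Let $S\subseteq U$ with $|S|\le4$. The map $g\mapsto(\tau(g(u)))_{u\in S}$ is a homomorphism of additive groups. By Lagrange interpolation, it is onto $\mathbb Z_3^S$. Hence all its fibers have the same size, namely $q^4\,3^{-|S|}$. $\square$
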